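\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm, right=3cm, top=3cm, bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\K{\mathbf{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\OM}{OM}
\DeclareMathOperator{\Dev}{Dev}
\DeclareMathOperator{\sign}{sign}
\newcommand{\rk}{\operatorname{rank}_{\mathrm{psd}}}

\title[Limits to dimensionality reduction in multifacility location]{Limits to dimensionality reduction for continuous multifacility ordered median location problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
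In this paper we bound how far algorithms and semidefinite relaxations for the single allocation, continuous multifacility ordered median problem can be improved. We take $n$ demand points and non-increasing weights, and we fix the number of facilities $p\ge2$, the dimension $d\ge2$ and an $\ell_\tau$-norm with rational $\tau>1$. We prove two lower bounds: 1) under the Strong Exponential Time Hypothesis, the optimal value cannot be computed to inverse polynomial accuracy in time $O(n^\alpha)$ with $\alpha<d(p-1)$, while enumeration attains the exponent $pd+1$ up to logarithmic factors; and 2) with no complexity assumption, a semidefinite relaxation whose constraints do not depend on the weights, and which is exact for all of them, has worst-case size at least $n^{d(p-1)/4-o(1)}$, while $O(n^{pd+2})$ is enough. The second bound covers moment relaxations reduced by sparsity or symmetry. If $d=1$ or $\tau=1$ we obtain the same bounds with $d\lfloor 2p/3\rfloor$ in place of $d(p-1)$.
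\end{abstract}

\maketitle

\section{Introduction}

In a continuous location-allocation problem one places $p$ facilities anywhere in $\R^d$, and each of $n$ demand points is served by the nearest one. The ordered median objective \cite{NP05} sorts the $n$ service distances from largest to smallest and adds them with weights $\lambda_1,\ldots,\lambda_n$. The $p$-median and $p$-center objectives are special cases, so the problem is NP-hard in the plane when $p$ is part of the input \cite{MS84}. For fixed $p$ and $d$ it can be solved to any accuracy in polynomial time, and the question is the degree of the polynomial.
\medskip

Blanco, Puerto and El-Haj Ben-Ali \cite{BPE14} gave a method for this problem that works in every dimension and for every $\ell_\tau$-norm with rational $\tau$. They wrote a mixed integer second order cone formulation, built on it a hierarchy of semidefinite programs (SDP), and proposed smaller versions of these programs that exploit the sparsity of the constraints and the symmetry among the facilities. Later work includes a branch-and-price algorithm for monotone weights \cite{BGPP21} and complexity upper bounds for the convex single facility and multiple allocation models \cite{BMM25}. On the negative side, it was already known that the network version has no finite dominating set of polynomial size \cite{PR05}. These results leave open how much of the growth with $p$ and $d$ could be removed by a better reduction of dimensionality.
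\medskip

The classical objectives suggest that much of it could. Enumerating Voronoi partitions, as Inaba, Katoh and Imai \cite{IKI94} did for $k$-means, costs about $n^{pd+1}$. In contrast, the Euclidean $p$-center problem can be solved in time $n^{O(\sqrt p)}$ in the plane \cite{HLC93} and $n^{O(p^{1-1/d})}$ in fixed dimension $d$ \cite{AP02}. The closest lower bounds that we know assume the Exponential Time Hypothesis. They exclude an exponent $o(d)$ for the Euclidean $2$-center problem \cite{CGKMR11} and an exponent $o(p^{1-1/d})$ for the discrete $p$-center problem \cite{CS22}. For the $p$-median problem with a finite list of candidate sites they exclude an exponent $o(p)$ in $\R^4$, while $O(\sqrt p)$ is possible in the plane \cite{CMRR18}. None of these bounds involves the product $pd$ or determines the leading constant, and none concerns the size of relaxations.
\medskip

In this paper we show that for ordered median objectives enumeration is close to optimal, even if the weights are non-increasing and lie between $1$ and $2$. Fix $p\ge2$, $d\ge1$ and a rational $\tau\ge1$, and set
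\begin{equation}\label{eq:m}
m=\begin{cases} d(p-1) & \text{if } d\ge2 \text{ and } \tau>1,\\ d\lfloor 2p/3\rfloor & \text{otherwise.}\end{cases}
\end{equation}
Under the Strong Exponential Time Hypothesis, computing the optimal value to inverse polynomial accuracy requires an exponent of at least $m$ (Theorem \ref{th:time}). For $d\ge2$ and $\tau>1$ the best exponent then lies between $pd-d$ and $pd+1$. In the Euclidean plane it lies between $2p-2$ and $2p+1$, against $O(\sqrt p)$ for the $p$-center problem. We also prove, unconditionally, that an SDP relaxation whose constraints are independent of the weights and which is exact for all non-increasing weights has worst-case size at least $n^{m/4-o(1)}$ (Theorem \ref{th:sdp}). Since $m\ge pd/2$ and size $O(n^{pd+2})$ is enough (Proposition \ref{pr:upper}), the best possible size is $n^{\Theta(pd)}$. The constraints of the dense, sparse and symmetry-adapted relaxations of \cite{BPE14} are all independent of the weights, so the bound applies to them (Corollary \ref{cor:order}).
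\medskip

Both lower bounds follow from one construction (Theorem \ref{th:enc}). Demand points that change facility contribute a concave term to the objective, and sorting contributes a convex one. We make the two cancel on a grid of about $N^m$ configurations of the facilities, except for a remainder that is selected by the weights. Each term of the remainder costs only $O(N)$ demand points. The tools that we apply to this construction are known. We split the variables of a formula into groups as in P\u{a}tra\c{s}cu and Williams \cite{PW10}, and we use the lower bound on positive semidefinite rank of Lee, Raghavendra and Steurer \cite{LRS15}. The upper bounds use standard arguments and are included for comparison.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation and states the results that we take from the literature. The parameters $p\ge2$, $d\ge1$ and $\tau\in\mathbb{Q}$, $\tau\ge1$, are fixed throughout, and implicit constants may depend on them. We write $\|\cdot\|$ for the $\ell_\tau$-norm and $e_1$ for the first unit vector.

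Let $\Lambda_n=\{\lambda\in\R^n:\lambda_1\ge\cdots\ge\lambda_n\ge0\}$ and $\Lambda_n'=\Lambda_n\cap[1,2]^n$. For $t\in\R^n$, let $t_{(1)}\ge\cdots\ge t_{(n)}$ be its sorted coordinates and let $S_k(t)=t_{(1)}+\cdots+t_{(k)}$. For $\lambda\in\Lambda_n$, with $\lambda_{n+1}=0$,
\begin{equation}\label{eq:om}
\OM_\lambda(t):=\sum_{i=1}^n\lambda_it_{(i)}=\max_{\sigma}\sum_{i=1}^n\lambda_{\sigma(i)}t_i=\sum_{k=1}^n(\lambda_k-\lambda_{k+1})S_k(t),
\end{equation}
where $\sigma$ runs over all permutations. Thus $\OM_\lambda$ is convex and non-decreasing in each coordinate. For $\lambda\in\Lambda'_n$ it is $2n$-Lipschitz with respect to the maximum norm.

Given demand points $a_1,\ldots,a_n\in\R^d$ and a box $\K$ that contains them, the single allocation problem of \cite[Section 4]{BPE14} is
\begin{equation}\label{eq:problem}
\rho_\lambda=\min_{x\in\K^p}f_\lambda(x),\qquad f_\lambda(x)=\OM_\lambda(t(x)),\qquad t_i(x)=\min_{1\le j\le p}\|x_j-a_i\|.
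\end{equation}
Projecting a facility onto $\K$ does not increase its distance to any demand point, so $\rho_\lambda$ is also the unconstrained minimum.

Let $u$ be a unit vector with no zero coordinate, and let $\nabla(u)$ be the gradient of the norm at $u$. Then $|\langle\nabla(u),z\rangle|\le\|z\|$ and $\nabla(-u)=-\nabla(u)$. There is a constant $\Gamma$, depending on $u$, such that
\begin{equation}\label{eq:lin}
h+\langle\nabla(u),z\rangle\ \le\ \|hu+z\|\ \le\ h+\langle\nabla(u),z\rangle+\Gamma\,\frac{\|z\|^2}{h}\qquad(h>0,\ z\in\R^d).
\end{equation}
To see this, take $h=1$ by homogeneity. The difference $\|u+z\|-1-\langle\nabla(u),z\rangle$ is non-negative by convexity, it is $O(\|z\|^2)$ near $0$ because the norm is smooth near $u$, and it never exceeds $2\|z\|$.

The \emph{Exponential Time Hypothesis} (ETH) states that for some $c_0>0$ the problem $3$-SAT on $M$ variables cannot be solved in time $O(2^{c_0M})$. The \emph{Strong Exponential Time Hypothesis} (SETH) states that for every $c<1$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{cM})$; see \cite{IP01}.

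For relaxations we use the usual model of extended formulations \cite{BPZ19,LRS15}.

\begin{defn}\label{def:relax}
Fix the demand points and $\K$, and let $\Lambda\subseteq\Lambda_n$. An \emph{SDP relaxation of size $q$} for $\Lambda$ consists of
\begin{enumerate}
\item a set $\mathcal F$ defined by linear equations and one linear matrix inequality of order $q$,
\item a point $Y_x\in\mathcal F$ for each $x\in\K^p$, and
\item an affine function $\varphi_\lambda$ for each $\lambda\in\Lambda$, with $\varphi_\lambda(Y_x)=f_\lambda(x)$ for all $x\in\K^p$.
\end{enumerate}
It is \emph{exact} if $\inf_{\mathcal F}\varphi_\lambda=\rho_\lambda$ for every $\lambda\in\Lambda$.
\end{defn}

Several matrix inequalities count with the sum of their orders. The set $\mathcal F$ and the points $Y_x$ may depend on the demand points in any way, but they do not depend on $\lambda$.

The \emph{positive semidefinite rank} $\rk(Z)$ of a non-negative matrix $Z$ is the least $q$ such that $Z_{ij}={\rm trace}(U_iV_j)$ for some positive semidefinite matrices $U_i,V_j$ of order $q$. It is invariant under transposition and positive scaling, and it does not increase when we pass to a submatrix. Adding a non-negative matrix of rank one raises it by at most one.

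\begin{theorem}[\cite{GPT13,BPZ19} and {\cite[Section 2]{FGPRT15}}]\label{th:fact}\leavevmode
\begin{enumerate}
\item If there is an exact SDP relaxation of size $q$ for $\Lambda$, then every finite submatrix $Z$ of $(f_\lambda(x)-\rho_\lambda)_{\lambda\in\Lambda,\,x\in\K^p}$ has $\rk(Z)\le q+1$.
\item For each $q$, the non-negative matrices of a given format with $\rk\le q$ form a closed set.
\end{enumerate}
\end{theorem}

The next statement combines Theorems 1.8 and 1.12 of \cite{LRS15}. The second of these is due to Grigoriev \cite{G01}.

\begin{theorem}[Lee, Raghavendra and Steurer \cite{LRS15}]\label{th:lrs}
Let $M\ge3$ be odd and let $\Psi(s)=(s_1+\cdots+s_M-M/2)^2-1/4$ for $s\in\{0,1\}^M$. There is $C_M>0$ with the following property. For every $P\ge2M$, the matrix with entries $\Psi(\chi_{c_1},\ldots,\chi_{c_M})$, with rows indexed by $\chi=(\chi_0,\ldots,\chi_{P-1})\in\{0,1\}^P$ and columns by $0\le c_1<\cdots<c_M<P$, has positive semidefinite rank at least $C_M(P/\log P)^{(M-1)/4}$.
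\end{theorem}

Recent work \cite{KL26,PP26} improves greatly on \cite{LRS15} when the number of Boolean variables grows. We only need Theorem \ref{th:lrs} for fixed $M$.

Finally, we use a fact from real algebraic geometry \cite[Chapters 7 and 13]{BPR06}. A family of $n$ integer polynomials of bounded degree in a fixed number $k$ of variables realizes $O(n^k)$ sign vectors. These can be listed with $O(n^{k+1})$ arithmetic operations on integers whose length is polynomial in $\log n$ and in the length of the coefficients. The bound on the number of sign vectors also holds for real coefficients.

\section{Upper bounds for the single allocation multifacility ordered median problem}

Problem \eqref{eq:problem} becomes convex once the allocation of the demand points is known. Enumerating the allocations gives the bounds against which our results should be measured.

\begin{prop}\label{pr:upper}\leavevmode
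\begin{enumerate}
\item If $\lambda\in\Lambda_n$ and all data are rational numbers of at most $b$ bits, then $\rho_\lambda$ can be computed with additive error $\eps\in(0,1]$ in time $n^{pd+1}\,(b+\log(n/\eps))^{O(1)}$.
\item Every set of $n$ demand points has an exact SDP relaxation for $\Lambda_n$ of size $O(n^{pd+2})$.
\end{enumerate}
\end{prop}

\begin{proof}
Each $x$ induces an allocation $\pi:\{1,\ldots,n\}\to\{1,\ldots,p\}$, where $\pi(i)$ is the least index of a facility nearest to $a_i$. Let $\Pi$ be the set of induced allocations. Since $\tau$ is rational, quantifier elimination shows that the truth of $\|x_j-a_i\|\le\|x_{j'}-a_i\|$ is determined by the signs of a fixed finite list of integer polynomials in $(x_j,x_{j'},a_i)$. Hence $\pi$ is determined by the signs of $O(n)$ polynomials of bounded degree in $pd$ variables. It follows that $|\Pi|=O(n^{pd})$ and that $\Pi$ can be listed within the stated time.

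Put $f^\pi_\lambda(x)=\OM_\lambda\big((\|x_{\pi(i)}-a_i\|)_i\big)$. Then $f_\lambda^\pi\ge f_\lambda$, with equality at every $x$ that induces $\pi$. So $\rho_\lambda=\min_{\pi\in\Pi}\min_{\K^p}f_\lambda^\pi$. Each $f_\lambda^\pi$ is a convex function of $pd$ variables. The ellipsoid method \cite{GLS88} minimizes it with $(b+\log(n/\eps))^{O(1)}$ approximate evaluations, and each evaluation takes time $n\,(b+\log(n/\eps))^{O(1)}$. This proves (1).

For (2), take for each $\pi\in\Pi$ variables $\kappa^\pi,x^\pi,t^\pi,s^\pi$ subject to
\[
\kappa^\pi\ge0,\qquad x^\pi\in\kappa^\pi\K^p,\qquad t^\pi_i\ge\|x^\pi_{\pi(i)}-\kappa^\pi a_i\|,\qquad s_k^\pi\ge S_k(t^\pi)\qquad(1\le i,k\le n),
\]
and impose $\sum_\pi\kappa^\pi=1$. With auxiliary variables, each norm constraint has a semidefinite description of size $O(1)$ \cite[Section 3]{BPE14}. Each constraint on $S_k$ has a linear description of size $O(n)$, because $S_k(t)=\min_\theta\{k\theta+\sum_i\max(t_i-\theta,0)\}$ \cite{OT03}. The total size is $O(n^{pd+2})$.

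Let $\varphi_\lambda=\sum_\pi\sum_k(\lambda_k-\lambda_{k+1})s^\pi_k$. The part belonging to $\pi$ is at least $\kappa^\pi f^\pi_\lambda(x^\pi/\kappa^\pi)\ge\kappa^\pi\rho_\lambda$ if $\kappa^\pi>0$, and it is non-negative if $\kappa^\pi=0$. Hence $\varphi_\lambda\ge\rho_\lambda$ on the feasible set. If $x$ induces $\pi$, define $Y_x$ by $\kappa^\pi=1$, $x^\pi=x$, $t^\pi=t(x)$ and $s_k^\pi=S_k(t(x))$, with the variables of all other allocations equal to zero. Then $\varphi_\lambda(Y_x)=f_\lambda(x)$, and the relaxation is exact.
\end{proof}

\section{Encoding discrete problems as multifacility ordered median problems}\label{sec:enc}

Let $m$ be given by \eqref{eq:m}, let $N\ge2$ be even, and let $\mathcal G=\{0,1,\ldots,N\}^m$. A \emph{test} is a function on $\mathcal G$ of the form
\[
T(y)=\prod_{v=1}^m\phi_v(y_v),\qquad \phi_v:\{0,\ldots,N\}\to\{0,1\},\qquad\phi_v(0)=\phi_v(N).
\]
Throughout this section we fix tests $T_1,\ldots,T_D$ with $D\ge1$. A vector $\gamma\in\R^D$ is \emph{admissible} if $\gamma\ge0$ and $|\gamma|:=\sum_w\gamma_w\le1/3$. Our aim is to express the maximization over $\mathcal G$ of
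\[
G_\gamma=\sum_{w=1}^D\gamma_wT_w
\]
as an instance of \eqref{eq:problem} with $O(ND)$ demand points that do not depend on $\gamma$.

\subsection{A piecewise linear model}

An \emph{entry} is an affine function $\xi$ on $\R^m$ that is either a constant $\beta$ or of the form $\pm y_v+\beta$, and that satisfies $|\xi|\le N$ on $[0,N]^m$. In particular $|\beta|\le N$. A list of entries is \emph{balanced} if its sum is a constant function. For a list $B$ of even length we define
\[
\Dev_B(y)=\min_{\theta\in\R}\sum_{\xi\in B}|\xi(y)-\theta|.
\]
The minimum is attained at a median. Thus $\Dev_B(y)$ is the sum of the larger half of the values $\xi(y)$ minus the sum of the smaller half. We also put
\[
Q(y)=\sum_{v=1}^m\sum_{c=0}^{N-1}\left|y_v-c-\tfrac12\right|.
\]
In the location problem, the terms $\Dev_B$ will come from sorting and the term $-Q$ from allocation.

\begin{lemma}\label{le:model}
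There are $J=2D+1$ balanced lists $B_1,\ldots,B_J$, each of length $4mN$, with the following property. For every admissible $\gamma$ there are $\delta_1,\ldots,\delta_J\ge0$ with sum $1/2$ such that the function
\[
\Phi=\sum_{i=1}^J\delta_i\Dev_{B_i}-\,Q
\]
attains its minimum over $\R^m$ on $\mathcal G$, and $\Phi+G_\gamma$ is constant on $\mathcal G$.
\end{lemma}

\begin{proof}
For $y\in\R^m$ let $\hat y$ be a nearest point of $\mathcal G$, and let $E(y)$ be the sum of $|y_v-\hat y_v|$ over those $v$ with $y_v\in[0,N]$.

The list $B_J$ consists of the entries $y_v-c$ and $c+1-y_v$, for $1\le v\le m$ and $0\le c<N$, together with $2mN$ zeros. It is balanced, and $0$ is always a median. The quantity $|s-c|+|s-c-1|-2|s-c-\frac12|$ equals $2\,{\rm dist}(s,\Z)$ for $s\in[c,c+1]$ and vanishes elsewhere. Therefore
\begin{equation}\label{eq:int}
\Dev_{B_J}-\,2Q=2E.
\end{equation}

Now consider a test $T=\prod_v\phi_v$, put $\Sigma(y)=\sum_v\phi_v(y_v)$, and let $k\in\{0,\ldots,m\}$. We define a list $B=B(T,k)$. For each $v$ and each $0\le c<N$ it contains two entries $\sigma(y_v-c-\frac12)$ and $\sigma'(y_v-c-\frac12)$, where the signs $\sigma,\sigma'\in\{-1,1\}$ satisfy
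\[
\sigma+\sigma'=2\big(\phi_v(c+1)-\phi_v(c)\big).
\]
It also contains $mN+2(\Sigma(0)-k)$ copies of $\frac12$ and $mN-2(\Sigma(0)-k)$ copies of $-\frac12$. These numbers are non-negative because $N\ge2$. The list has length $4mN$. The coefficient of $y_v$ in its sum is $2(\phi_v(N)-\phi_v(0))=0$, so it is balanced.

Half of the entries are constants in $[-\frac12,\frac12]$, so this interval always contains a median. For $|\theta|\le\frac12$ the constants contribute $mN-4\theta(\Sigma(0)-k)$ to $\sum_\xi|\xi(y)-\theta|$. The absolute values of the other entries add up to $2Q(y)$. With $\psi_\theta(s)=|s-\theta|-|s|$ we obtain
\begin{equation}\label{eq:dev}
\Dev_B(y)-2Q(y)=mN+\min_{|\theta|\le1/2}\Big\{\sum_{\xi\text{ non-constant}}\psi_\theta(\xi(y))-4\theta(\Sigma(0)-k)\Big\}.
\end{equation}
The function $\psi_\theta$ is $2$-Lipschitz, and $\psi_\theta(s)=-\theta\sign(s)$ for $|s|\ge\frac12$. If $y\in\mathcal G$, every non-constant entry has $|\xi(y)|\ge\frac12$, and
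\[
\sum_{\xi\text{ non-constant}}\sign\xi(y)=2\sum_{v=1}^m\Big[\big(\phi_v(y_v)-\phi_v(0)\big)-\big(\phi_v(N)-\phi_v(y_v)\big)\Big]=4\big(\Sigma(y)-\Sigma(0)\big).
\]
The expression in braces in \eqref{eq:dev} is then $-4\theta(\Sigma(y)-k)$, so
\begin{equation}\label{eq:grid}
\Dev_B(y)-2Q(y)=mN-2\,|\Sigma(y)-k|\qquad(y\in\mathcal G).
\end{equation}
For general $y$, passing from $y_v$ to $\hat y_v$ can change $\psi_\theta(\xi(y))$ only for the two entries with $c<y_v<c+1$, and it changes nothing if $y_v\notin[0,N]$. By \eqref{eq:dev},
\begin{equation}\label{eq:off}
\Dev_B(y)-2Q(y)\ \ge\ \Dev_B(\hat y)-2Q(\hat y)-4E(y).
\end{equation}

For $1\le w\le D$ let $B_{2w-1}=B(T_w,0)$ and $B_{2w}=B(T_w,m-1)$, and set
\[
\delta_{2w-1}=\delta_{2w}=\gamma_w/4,\qquad \delta_J=(1-|\gamma|)/2.
\]
These numbers add up to $1/2$, so $\Phi=\sum_i\delta_i(\Dev_{B_i}-2Q)$. On $\mathcal G$ the sum $\Sigma$ is an integer in $[0,m]$, and it equals $m$ exactly when $T=1$. Hence $|\Sigma|+|\Sigma-(m-1)|=m-1+2T$. By \eqref{eq:int} and \eqref{eq:grid}, $\Phi+G_\gamma$ is constant on $\mathcal G$. By \eqref{eq:int} and \eqref{eq:off},
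\[
\Phi(y)-\Phi(\hat y)\ \ge\ \big(2\delta_J-2|\gamma|\big)E(y)=(1-3|\gamma|)E(y)\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{ex}
Let $m=1$ and $N=2$, and let $T$ take the values $0,1,0$ at $y=0,1,2$. The list $B=B(T,0)$ contains two copies each of $y-\frac12$, $\frac32-y$, $\frac12$ and $-\frac12$. At the three grid points $\Dev_B$ takes the values $6,2,6$ and $2Q$ takes the values $4,2,4$. The difference is $2-2T$, in agreement with \eqref{eq:grid}.
\end{ex}

\subsection{Sites and ports}

Each variable $y_v$ will be a linear function of the displacement of one facility. To produce the term $-Q$ we need, for each $v$, a place where demand points switch between that facility and one that does not move.

\begin{defn}\label{def:frame}
A \emph{frame} consists of distinct \emph{sites} $o_1,\ldots,o_p\in\R^d$, each declared \emph{fixed} or \emph{mobile}, and of $d$ \emph{ports} for each mobile site. A port $v$ of the mobile site $o_{j(v)}$ is a point $b_v\in\R^d$ together with a fixed site $o_{j'(v)}$. We require:
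\begin{enumerate}
\item The sites $o_{j(v)}$ and $o_{j'(v)}$ are at the same distance $r_v$ from $b_v$, and all other sites are strictly farther.
\item The unit vectors $u_v=(o_{j(v)}-b_v)/r_v$ and $u'_v=(o_{j'(v)}-b_v)/r_v$ have no zero coordinate, and the gradients $g_v=\nabla(u_v)$ and $g'_v=\nabla(u'_v)$ are different.
\item For each mobile site, the $d$ vectors $g_v$ of its ports are linearly independent.
\end{enumerate}
\end{defn}

\begin{lemma}\label{le:frame}
There is a frame with $m$ ports whose coordinates are algebraic numbers.
\end{lemma}

\begin{proof}
Suppose first that $d\ge2$ and $\tau>1$. Choose distinct unit vectors $\omega_1,\ldots,\omega_{p-1}$ with positive coordinates. Let $o_p=0$ be fixed and let $o_j=2\omega_j$ be mobile for $j<p$. The point $\omega_j$ is at distance $1$ from $o_j$ and from $o_p$. For $i\ne j$, strict convexity of the norm gives $\|2\omega_i-\omega_j\|>2\|\omega_i\|-\|\omega_j\|=1$. So there is a neighborhood $U$ of $\omega_j$ such that every $b\in U$ is strictly closer to each of $o_j$ and $o_p$ than to any other site, and both $b$ and $o_j-b$ have positive coordinates.

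For a unit vector $u$ consider the function $s\mapsto\|o_j-su\|-s$ near $s=1$. For $u=\omega_j$ it equals $2-2s$, which changes sign at $1$. By continuity, for every unit vector $u$ close enough to $\omega_j$ it has a zero $s$ with $b=o_j-su\in U$. This point satisfies (1), with $u_v=u$. It satisfies (2) because $g_v=(u_1^{\tau-1},\ldots,u_d^{\tau-1})$ has positive coordinates and $g'_v$ has negative ones. The map $u\mapsto(u_k^{\tau-1})_k$ is a homeomorphism of the open positive orthant that takes rays to rays. So the positive multiples of the available vectors $g_v$ fill an open set, and we can select $d$ of them that satisfy (3). This gives a frame with $d(p-1)$ ports. The conditions of Definition \ref{def:frame} are semialgebraic over $\mathbb{Q}$, so they also have a solution in real algebraic numbers.

In the remaining cases let $o_j=2je_1$. Declare $o_j$ fixed if $j\equiv2\pmod3$, and also if $j=p\equiv1\pmod3$. There are $\lfloor2p/3\rfloor$ mobile sites, and each mobile site $o_j$ has a fixed neighbor $o_{j'}$ with $|j-j'|=1$. Choose $d$ linearly independent vectors $\sigma\in\{-1,1\}^d$ with $\sigma_1=j-j'$, and take the points $b=o_j-\sigma$ as its ports. Then $o_{j'}-b$ is $\sigma$ with its first sign reversed, and every other site differs from $b$ by at least $3$ in the first coordinate. The gradient of the norm at a sign vector is a positive multiple of that vector, so (1)--(3) hold.
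\end{proof}

\subsection{The demand points and the weights}

We now realize the function of Lemma \ref{le:model} as an ordered median of distances.

\begin{theorem}\label{th:enc}
There is an integer $n_1=O(ND)$ with the following property. For every $n\ge n_1$ and $0<\eps\le1$ there are $n$ distinct rational demand points and configurations $x(y)\in(\R^d)^p$, $y\in\mathcal G$, such that for every admissible $\gamma$ there are $\lambda\in\Lambda'_n$ and $C\in\R$ with
\begin{equation}\label{eq:enc}
\big|f_\lambda(x(y))-C+G_\gamma(y)\big|\le\eps\quad(y\in\mathcal G),\qquad\qquad\big|\rho_\lambda-C+\max_{\mathcal G}G_\gamma\big|\le\eps.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the parameters.} Fix a frame as in Lemma \ref{le:frame}, number its ports $v=1,\ldots,m$, and let $o_{j_0}$ be one of its fixed sites. Since $g_v\ne g_v'$, we can choose vectors $\nu_v$ with algebraic coordinates and $\langle g_v-g'_v,\nu_v\rangle=1$. Let $\Gamma\ge1$ be an integer, depending only on $p$, $d$ and $\tau$, so large that:
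\begin{itemize}
\item inequality \eqref{eq:lin} holds for $\pm u_v$ and $u'_v$, and $1/\Gamma\le r_v\le\Gamma$, $\|\nu_v\|\le\Gamma$;
\item distinct sites are at least $1/\Gamma$ apart;
\item every site other than $o_{j(v)}$ and $o_{j'(v)}$ is at distance at least $r_v+1/\Gamma$ from $b_v$;
\item $\|z\|\le\Gamma\max\{|\langle g_v,z\rangle|:j(v)=j\}$ for every mobile site $o_j$ and every $z\in\R^d$.
\end{itemize}
Take the lists $B_1,\ldots,B_J$ of Lemma \ref{le:model} and define
\[
n_0=\tfrac32mN+4mNJ,\qquad W=40\Gamma^2n_0,\qquad n_1=n_0+2pW,
\]
\[
L=\lceil16n\Gamma^3N^2/\eps\rceil,\qquad H=(J+3)L,\qquad\Delta=2nH,\qquad R=8\Gamma\Delta.
\]
Note that $16\Gamma N\le L\le H\le\Delta/2$. The scaled sites $O_j=Ro_j$ are at least $8\Delta$ apart.

\medskip
\emph{Step 2: the demand points.} Each demand point comes with a function $\hat t(y)$ on $\R^m$, which we call its \emph{model distance}. To \emph{place} an entry $\xi$ at height $h\ge L$ means to create the demand point
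\[
a=\begin{cases}O_{j(v)}-\sigma(h+\beta)u_v&\text{if }\xi=\sigma y_v+\beta,\ \sigma=\pm1,\\ O_{j_0}+(h+\beta)e_1&\text{if }\xi=\beta,\end{cases}
\]
with model distance $h+\xi(y)$. We say that this point \emph{belongs} to the site in its formula. There are three groups of demand points, and repetitions are allowed until Step 6.
\begin{itemize}
\item \emph{Bottom.} For each mobile site choose one of its ports $v$, and place $W$ copies of $y_v$ and $W$ copies of $-y_v$ at height $L$. Put $2W$ points at each fixed site $O_j$, and $n-n_1$ further points at $O_{j_0}$. The points put at a site belong to it and have model distance $0$.
\item \emph{Middle.} For $1\le i\le J$ place all entries of $B_i$ at height $(i+1)L$.
\item \emph{Top.} For each $v$ place $N/2$ copies of $-y_v$ at height $(J+2)L$. For each $v$ and each $\beta\in\{\frac12,\frac32,\ldots,N-\frac12\}$ create a \emph{switching point} $Rb_v+\beta\nu_v$, with model distance
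\[
\kappa_{v\beta}+\min(y_v-\beta,0),\qquad\text{where }\kappa_{v\beta}=Rr_v-\beta\langle g'_v,\nu_v\rangle.
\]
\end{itemize}
There are $n$ points, and $n_0$ of them are in the middle and top groups. Every point that is not a switching point is within distance $H$ of the site to which it belongs.

For $y\in\mathcal G$, the model distance of a switching point differs from $Rr_v\in[8\Delta,\Gamma R]$ by at most $\Gamma N+N\le L$, so it lies in $[H,2\Gamma R]$. All other model distances are at most $H$. Entries take values in $[-N,N]$ on $\mathcal G$ and $L\ge2N$. Hence on $\mathcal G$ the model distances increase from the bottom group through $B_1,\ldots,B_J$ to the top group.

\medskip
\emph{Step 3: the weights.} Given $\gamma$, take $\delta_1,\ldots,\delta_J$ from Lemma \ref{le:model}. Put $\mu_0=1$ and $\mu_i=\mu_{i-1}+2\delta_i$, so that $\mu_J=2$. For $y\in\R^m$ we assign a weight to every demand point. Bottom points get $1$ and top points get $2$. Among the points of $B_i$, the half with the larger model distances at $y$ get $\mu_i$ and the other half get $\mu_{i-1}$. The multiset of weights does not depend on $y$, and we let $\lambda\in\Lambda'_n$ be its non-increasing arrangement.

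Let $F(y)$ be the sum of the model distances at $y$ with these weights. The bottom group contributes a constant. Since $B_i$ is balanced, its points contribute $\delta_i\Dev_{B_i}(y)$ plus a constant. Up to a constant, the top group contributes
\[
2\sum_{v,\beta}\min(y_v-\beta,0)-N\sum_vy_v=-Q(y)-\sum_{v,\beta}\beta.
\]
So $F-\Phi$ is constant on $\R^m$. By Lemma \ref{le:model}, the number $C=F(0)+G_\gamma(0)$ satisfies
\begin{equation}\label{eq:F}
F=C-G_\gamma\ \text{ on }\mathcal G,\qquad\qquad\min_{\R^m}F=C-\max_{\mathcal G}G_\gamma.
\end{equation}
By the last paragraph of Step 2, for $y\in\mathcal G$ we also have
\begin{equation}\label{eq:Fgrid}
F(y)=\OM_\lambda(\hat t(y)),\qquad\qquad F(y)\le2\,(mN\cdot2\Gamma R+nH)=(32\Gamma^2mN+1)\Delta\le W\Delta.
\end{equation}

\medskip
\emph{Step 4: an upper bound at the intended configurations.} Write a configuration as $x_j=O_j+z_j$, and put $y_v=\langle g_v,z_{j(v)}\rangle$. If $a$ is the point of an entry $\xi=\sigma y_v+\beta$ at height $h$, then $x_{j(v)}-a=(h+\beta)\sigma u_v+z_{j(v)}$. If $a$ is a switching point, then $x_{j(v)}-a=Rr_vu_v+(z_{j(v)}-\beta\nu_v)$ and $x_{j'(v)}-a=Rr_vu'_v+(z_{j'(v)}-\beta\nu_v)$. In these three situations the left inequality in \eqref{eq:lin} reads
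\begin{equation}\label{eq:three}
\begin{gathered}
\|x_{j(v)}-a\|\ge h+\xi(y),\\
\|x_{j(v)}-a\|\ge\kappa_{v\beta}+y_v-\beta,\qquad\qquad
\|x_{j'(v)}-a\|\ge\kappa_{v\beta}+\langle g'_v,z_{j'(v)}\rangle.
\end{gathered}
\end{equation}

For $y\in\mathcal G$ define $x(y)$ by taking $z_j=0$ at the fixed sites and solving $\langle g_v,z_{j(v)}\rangle=y_v$ at the mobile sites. Then $\|z_j\|\le\Gamma N$ for all $j$. We have $h+\beta\ge L/2$, $Rr_v\ge L$ and $\|\beta\nu_v\|\le\Gamma N$. By the right inequality in \eqref{eq:lin}, each inequality in \eqref{eq:three} is therefore tight at $x(y)$ up to $4\Gamma^3N^2/L\le\eps/(4n)$. A point that belongs to a fixed site is exactly at its model distance from the facility at that site. Hence $t_i(x(y))\le\hat t_i(y)+\eps/(4n)$ for all $i$, and \eqref{eq:Fgrid} gives
\begin{equation}\label{eq:ub}
f_\lambda(x(y))\le F(y)+\eps/2\qquad(y\in\mathcal G).
\end{equation}

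\medskip
\emph{Step 5: a lower bound at every configuration.} Let $x\in(\R^d)^p$. Suppose first that some $O_j$ has no facility within distance $\Delta$. At least $2W$ bottom points lie within distance $L\le\Delta/2$ of $O_j$, and all weights are at least $1$. So $f_\lambda(x)\ge W\Delta\ge\min F$ by \eqref{eq:Fgrid}.

Otherwise each of the $p$ disjoint balls of radius $\Delta$ around the points $O_j$ contains exactly one facility. After relabeling, $x_j=O_j+z_j$ with $\|z_j\|\le\Delta$. A point that belongs to $O_j$ is within $2\Delta$ of $x_j$ and at least $6\Delta$ away from the other facilities, so $x_j$ serves it. A switching point of port $v$ is within $\Delta$ of $Rb_v$. Its distances to $x_{j(v)}$ and $x_{j'(v)}$ are at most $Rr_v+2\Delta$, and its distances to the other facilities are at least $Rr_v+6\Delta$. So one of those two facilities serves it.

Define $y\in\R^m$ by $y_v=\langle g_v,z_{j(v)}\rangle$, and let $\zeta$ be the largest value of $\|z_j\|$ over the fixed sites. By \eqref{eq:three} and the triangle inequality:
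\begin{itemize}
\item $t_i(x)\ge\hat t_i(y)-\zeta$ for the $n_0$ middle and top points;
\item $t_i(x)\ge\hat t_i(y)$ for all bottom points;
\item $t_i(x)=\hat t_i(y)+\zeta$ for at least $2W$ bottom points, namely those at a fixed site where $\zeta$ is attained.
\end{itemize}
The weights used in $F(y)$ are a permutation of $\lambda$, so \eqref{eq:om} yields
\begin{equation}\label{eq:lb}
f_\lambda(x)\ \ge\ F(y)-2n_0\zeta+2W\zeta\ \ge\ F(y).
\end{equation}
In both cases $f_\lambda(x)\ge\min F$, and hence $\rho_\lambda\ge\min F$. The configurations $x(y)$ fall under the second case, so $f_\lambda(x(y))\ge F(y)$ for $y\in\mathcal G$. Together with \eqref{eq:F} and \eqref{eq:ub}, this proves \eqref{eq:enc} with $\eps/2$ in place of $\eps$.

\medskip
\emph{Step 6: rounding.} Let $\eta$ be the largest power of $1/2$ with $4(d+1)n^2\eta\le\eps$. Replace the $i$-th demand point by a point of $n\eta\Z^d$ that differs from it by at most $n\eta$ in each coordinate, and then add $i\eta e_1$. The new points are distinct and lie in $\eta\Z^d$. Each point has moved by at most $(d+1)n\eta$, so every value of $f_\lambda$ changes by at most $2n\cdot(d+1)n\eta\le\eps/2$.
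\end{proof}

\section{A lower bound on the running time}

The grid $\mathcal G$ has more than $N^m$ points, while the instance has only $O(ND)$ demand points. The next result uses this with $D$ polylogarithmic in $N$.

\begin{theorem}\label{th:time}
Consider the instances of \eqref{eq:problem} with $n$ distinct integer demand points and rational weights $\lambda\in\Lambda'_n$, in which every number has $O(\log n)$ bits. Suppose that an algorithm computes $\rho_\lambda$ with additive error at most $1$ on these instances in time $O(n^\alpha)$, where $\alpha\ge1$. Then for every fixed $k$, $k$-SAT on $M$ variables can be solved in time $2^{\alpha M/m}M^{O(1)}$. In particular, SETH implies $\alpha\ge m$, and ETH implies $\alpha\ge c_0m$.
\end{theorem}

\begin{proof}
Take a $k$-CNF formula without repeated clauses, so that it has $M^{O(1)}$ clauses. After adding fewer than $m$ unused variables we may assume that $m$ divides $M$. Split the variables into $m$ groups of equal size and let $N=2^{M/m}$. A point $y\in\mathcal G$ represents the assignment in which the $v$-th group receives the binary digits of $y_v\bmod N$. Every assignment is represented, and every conjunction of literals is a test.

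For each clause and each of its literals, take the test saying that this literal is the first true literal of the clause. There are $D=M^{O(1)}$ such tests, and their sum is the number of satisfied clauses. Apply Theorem \ref{th:enc} with
\[
\gamma_w=\frac1{3D},\qquad\eps=\frac1{30D},\qquad n=n_1=2^{M/m}M^{O(1)}.
\]
In the proof of that theorem, the numbers $L$, $R$ and $1/\eta$ are then bounded by a fixed polynomial in $n$, because $N,D\le n$. The weights are multiples of $1/(6D)$. Before rounding, each coordinate and each model distance at $y=0$ is an explicit rational combination of finitely many algebraic numbers that depend only on $p$, $d$ and $\tau$. Hence the demand points, the weights and an approximation of $C=F(0)+G_\gamma(0)$ within $\eps$ can be computed in time $nM^{O(1)}$.

Multiplying the demand points by $1/\eta$ gives integer coordinates of $O(\log n)$ bits and multiplies the optimal value by $1/\eta$. The assumed algorithm therefore determines $\rho_\lambda$ within $\eta\le\eps$. By \eqref{eq:enc} we obtain $\max G_\gamma$ within $3\eps$. So we obtain the integer $3D\max G_\gamma$ within $3/10$, which determines it. This integer is the largest number of clauses that can be satisfied at once.
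\end{proof}

\begin{remark}
Proposition \ref{pr:upper} solves the same instances in time $n^{pd+1}(\log n)^{O(1)}$. For two facilities and the Euclidean norm the gap is smaller. An allocation is then cut out by a hyperplane, which has $d$ parameters, so the proof of that proposition gives time $n^{d+1}(\log n)^{O(1)}$. Under SETH the best exponent in this case lies between $d$ and $d+1$.
\end{remark}

\section{Limits to the reduction of dimensionality of SDP relaxations}

In Theorem \ref{th:enc} the demand points do not depend on $\gamma$. A relaxation in the sense of Definition \ref{def:relax} must therefore handle all the functions $G_\gamma$ with one feasible set. This gives a lower bound that needs no complexity assumption.

\subsection{Arbitrary relaxations}

\begin{theorem}\label{th:sdp}
Let $\alpha<m/4$. For every sufficiently large $n$ there are $n$ distinct rational demand points in $\R^d$ and a box $\K$ containing them such that every exact SDP relaxation for $\Lambda'_n$ has size at least $n^\alpha$.
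\end{theorem}

\begin{proof}
Fix an integer $k\ge4$ with
\begin{equation}\label{eq:k}
\frac{mk-2}{4(k+2)}>\alpha,
\end{equation}
and let $M$ be the odd number in $\{mk-1,mk\}$. For an even integer $P\ge2M$ put $N=P^k$. Writing each $y_v\bmod N$ in base $P$ attaches $mk$ digits to $y\in\mathcal G$. Let $c_1(y),\ldots,c_M(y)$ be the first $M$ of them. Every tuple in $\{0,\ldots,P-1\}^M$ occurs in this way.

As tests we take the indicator functions of the conditions
\[
c_i(y)=c\ \text{ and }\ c_{i'}(y)=c'\qquad(1\le i<i'\le M,\quad0\le c,c'<P).
\]
There are $D=\binom M2P^2$ of them, and their sum is the constant $\binom M2$. Thus $n_1=O(P^{k+2})$, where implicit constants may now depend on $k$. Given a large $n$, choose the largest even $P$ with $n_1\le n$. Then $P=\Omega(n^{1/(k+2)})$.

For $\chi\in\{0,1\}^P$ let $\Psi_\chi(y)=\Psi(\chi_{c_1(y)},\ldots,\chi_{c_M(y)})$, with $\Psi$ as in Theorem \ref{th:lrs}. This function is non-negative because $M$ is odd. As $\Psi$ is quadratic, $\Psi_\chi$ is a sum of functions that each depend on at most two digits. So $\Psi_\chi=\sum_w\beta_{\chi w}T_w$ for suitable real coefficients. Choose $A>\max_{\chi,w}|\beta_{\chi w}|$ and set
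\[
\gamma^\chi_w=\frac{A-\beta_{\chi w}}{6AD}.
\]
The vector $\gamma^\chi$ is admissible, and $G_{\gamma^\chi}+\Psi_\chi/(6AD)$ is constant on $\mathcal G$. Consider the finite matrix
\[
Z(\chi,y)=\max_{\mathcal G}G_{\gamma^\chi}-G_{\gamma^\chi}(y)=\frac{\Psi_\chi(y)-\min_{\mathcal G}\Psi_\chi}{6AD}.
\]
The matrix $(\Psi_\chi(y))$ is the sum of $6AD\cdot Z$ and a non-negative matrix of rank at most one, and it contains the matrix of Theorem \ref{th:lrs}. Therefore
\begin{equation}\label{eq:rank}
\rk(Z)\ \ge\ C_M\,(P/\log P)^{(M-1)/4}-1.
\end{equation}

Now apply Theorem \ref{th:enc} with this $n$ and some $\eps$. Let $\lambda^\chi$ be the weight vector obtained for $\gamma^\chi$, and let $\K$ be a box that contains the demand points and the facilities of all configurations $x(y)$. By \eqref{eq:enc}, the non-negative matrix
\[
Z_\eps(\chi,y)=f_{\lambda^\chi}(x(y))-\rho_{\lambda^\chi}
\]
differs from $Z$ by at most $2\eps$ in each entry. Neither $n$ nor $Z$ depends on $\eps$. By Theorem \ref{th:fact}(2) we can fix $\eps>0$ so small that $\rk(Z_\eps)\ge\rk(Z)$. For the resulting demand points, Theorem \ref{th:fact}(1) and \eqref{eq:rank} show that an exact relaxation has size at least $C_M(P/\log P)^{(M-1)/4}-2$. Since $M-1\ge mk-2$, inequality \eqref{eq:k} shows that this exceeds $n^\alpha$ for large $n$.
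\end{proof}

\subsection{Sparsity and symmetry}

The relaxations of \cite{BPE14} come from one polynomial formulation, denoted there by ${\rm MFOMP}_\lambda$. It has $O(n^2)$ variables and constraints. The weights occur only in its objective $\sum_l\lambda_l\theta_l$, where $\theta_l$ stands for the $l$-th largest distance. Its moment relaxation of order $r$ is denoted by $\mathbf{Q1}_r$, and the sparse and symmetry-adapted versions by $\mathbf{Q1}^{\rm sp}_r$ and $Q^{\rm sym}_r$ \cite[Sections 4.1, 6.1 and 6.2]{BPE14}. As usual, moment sequences are normalized to have mass one.

\begin{cor}\label{cor:order}
Take any of these three hierarchies, and a fixed order $r<m/8$ at which it is defined. For every sufficiently large $n$ there are $n$ demand points, a box $\K$ and weights $\lambda\in\Lambda'_n$ for which the value of the relaxation of order $r$ is strictly less than $\rho_\lambda$.
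\end{cor}

\begin{proof}
Every $x\in\K^p$ extends to a feasible point of ${\rm MFOMP}_\lambda$ with $\theta_l=t_{(l)}(x)$, and this point does not depend on $\lambda$ \cite[Section 4.1]{BPE14}. Let $Y_x$ be its vector of moments, averaged over the permutations of the facilities in the symmetry-adapted case. This makes each of the three programs an SDP relaxation in the sense of Definition \ref{def:relax}.

The program $\mathbf{Q1}_r$ has one moment matrix of size $O(n^{2r})$ and $O(n^2)$ localizing matrices of size $O(n^{2r-2})$. Its size is therefore $O(n^{2r})$, and the same bound holds for the two reduced versions. Choose $\alpha$ with $2r<\alpha<m/4$ and apply Theorem \ref{th:sdp}.
\end{proof}

\begin{remark}
The same argument applies to any other formulation, sparsity pattern or group action that leads to relaxations as in Definition \ref{def:relax}. Suppose, for instance, that such a relaxation has $O(n^c)$ matrix blocks with $c<m/4$. If it is exact on all instances, then its largest block must have size at least $n^{m/4-c-o(1)}$ in the worst case.
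\end{remark}

\section{Conclusions}

We have shown that, for general non-increasing weights, the exponent of $n$ in the single allocation problem has order $pd$ in two senses. Under SETH, for $d\ge2$ and $\tau>1$, the best exponent for computing the optimal value to inverse polynomial accuracy lies between $d(p-1)$ and $pd+1$. Unconditionally, the smallest exact SDP relaxations with weight-independent constraints have worst-case size $n^{\Theta(pd)}$. Sparsity and symmetry can thus lower the exponent given by enumeration by at most a constant factor.

The hard weight vectors are produced by the construction, so the results do not apply to a prescribed objective such as the $p$-median, and they do not exclude faster approximation at a fixed relative accuracy. We have not closed the additive gap of $d+1$ in the running time exponent, the larger gap for $d=1$ or $\tau=1$, or the constant factor between the exponents in Theorem \ref{th:sdp} and Proposition \ref{pr:upper}.

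\end{document}
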